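\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\pol}{\ensuremath{\mathrm{P}}}
\newcommand{\np}{\ensuremath{\mathrm{NP}}}
\newcommand{\rp}{\ensuremath{\mathrm{RP}}}
\newcommand{\bpp}{\ensuremath{\mathrm{BPP}}}
\newcommand{\usb}{\textsc{Unit Swap Bribery}}
\newcommand{\exm}{\textsc{Bipartite Exact Matching}}
\newcommand{\EP}[3]{\begin{center}{\small
\begin{tabular}{lp{0.76\columnwidth}}
\toprule \multicolumn{2}{c}{\textsc{#1}}\\ \midrule
\textbf{Given:} & #2\\ \textbf{Question:} & #3\\ \bottomrule
\end{tabular}}\end{center}}

\title{No Dichotomy of Swap Bribery with Unit Prices\\
in Pure Scoring Rules, Unless NP = RP}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \textsc{Swap Bribery} problem asks whether a designated candidate can be
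made a winner by paying, within a budget, for swaps of adjacent candidates in
the votes. The \textsc{Possible Winner} dichotomy, completed by Baumeister and
Rothe with the rule $(2,1,\dots,1,0)$, yields a dichotomy of this problem for
pure scoring rules and arbitrary prices. We ask how much of this survives when
every swap has price one. Hardness of $(2,1,\dots,1,0)$ survives: the problem
remains $\np$-complete. The dichotomy does not: unless $\np=\rp$, three-valued
pure scoring rules give infinitely many pairwise inequivalent problems that are
neither in $\pol$ nor $\np$-hard. Both results come from upper and lower bounds
for the rules $(2,\dots,2,1,\dots,1,0)$ in terms of the number of ones.
\end{abstract}

\section{Introduction}

Many computational questions about elections concern the effect of changing the
votes (see the book chapter by Faliszewski and Rothe~\cite{FR}). Suppose, for
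example, that a committee has ranked some applicants and that a losing applicant
wants to know how close the decision was. A natural answer is the least number of
swaps of adjacent candidates in the votes that would have made her win (see
Boehmer et al.~\cite{BBFN} for this view of robustness). Computing this number is
the unit-price case of \textsc{Swap Bribery}, a problem due to Elkind et
al.~\cite{EFS} in which a price may depend on the voter and on the pair swapped.

For arbitrary prices, the pure scoring rules are fully classified. Elkind et
al.~\cite{EFS} gave polynomial-time algorithms for plurality and veto, and observed
that the \textsc{Possible Winner} problem of Konczak and Lang~\cite{KL} is a special
case of \textsc{Swap Bribery}. Betzler and Dorn~\cite{BD} proved
\textsc{Possible Winner} $\np$-complete for all other nontrivial pure scoring rules
except $(2,1,\dots,1,0)$. Baumeister and Rothe~\cite{BR} settled that last rule and
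pointed out the consequence for \textsc{Swap Bribery}.

This argument needs swaps that are free of charge, so it says nothing about unit
prices. Dorn and Schlotter~\cite{DS} showed that unit prices do make a difference:
$k$-approval becomes solvable in polynomial time. The work closest to ours is that
of Baumeister et al.~\cite{BHR}, who obtained a dichotomy for pure scoring rules
when prices are determined by weights on the candidates.

Dichotomies for pure scoring rules are also known for control by adding
voters~\cite{HHS} and for control by deleting voters and ordinary
bribery~\cite{HS}. There have been signs that this pattern has limits. Hemaspaandra
and Schnoor~\cite{HS} conjectured that unweighted manipulation has no dichotomy,
noting that slowly growing scores can give quasipolynomial algorithms. Fitzsimmons
and Hemaspaandra~\cite{FH} found a control problem that is equivalent to \exm.

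We show that the hardness result for $(2,1,\dots,1,0)$ can be strengthened to unit
prices, and that the dichotomy cannot, unless $\np=\rp$. Under that assumption there
is not even a classification into finitely many degrees of complexity. Our examples
use only the scores $2$, $1$, and $0$. They are the pure rules
$(2,\dots,2,1,\dots,1,0)$ with $k(m)$ ones for $m$ candidates. For them, the
unit-price problem is in $\pol$ if $k=1$,\footnote{This boundary case is a by-product
of our algorithm, and we make no claim of priority for it.} is equivalent to \exm\
for every larger constant~$k$, is not in $\pol$ for unbounded $k$ unless
$\mathrm{FPT}=\mathrm{W}[1]$, and is $\np$-complete if $k(m)\ge m^{\varepsilon}$.
On inputs of length $N$ it can always be solved in randomized time $N^{O(k(m))}$.
All results are for unweighted votes in the nonunique-winner model.

\section{Definitions and Notation}

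An election $(C,V)$ consists of a set $C$ of $m$ candidates and a list $V$ of linear
orders on $C$, the votes. A scoring rule provides, in time polynomial in $m$, a vector
of integers $\alpha_1\ge\dots\ge\alpha_m\ge0$. Each vote awards $\alpha_j$ points to
its $j$th candidate, and all candidates with the largest total win. The rule is
\emph{pure} if each vector arises from the previous one by inserting one entry.
A \emph{swap} exchanges two adjacent candidates in one vote.

\EP{Unit Swap Bribery}
{An election $(C,V)$, a candidate $p\in C$, and a nonnegative integer $B$.}
{Can $p$ be made a winner by at most $B$ swaps?}

Call a function $k$ on $\{3,4,\dots\}$ \emph{admissible} if $k(m)$ is computable in
time polynomial in $m$, $k(3)=1$, and $k(m+1)-k(m)\in\{0,1\}$. Then
$1\le k(m)\le m-2$, and the vectors
\begin{equation}\label{eq:rule}
(2,\dots,2,\underbrace{1,\dots,1}_{k(m)},0),
\end{equation}
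preceded by $(0)$ and $(1,0)$, form a pure scoring rule. We write $L_k$ for \usb\
under this rule. Clearly, $L_k\in\np$. The choice $k(m)=m-2$ gives $(2,1,\dots,1,0)$.
When $m$ is fixed, we write $k$ for $k(m)$.

The \emph{height} $h_v(c)$ is the number of candidates below $c$ in vote $v$. The
candidates of heights $0,\dots,k$ form the \emph{tail} of $v$. We count lost points:
the \emph{penalty} of $c$ in $v$ is $2$ if $c$ is last, $1$ if $c$ is elsewhere in the
tail, and $0$ otherwise. Let $\pi(c)$ be the total penalty of $c$, and let
$\pi(X)=\sum_{c\in X}\pi(c)$. Thus $p$ wins if and only if $\pi(c)\ge\pi(p)$ for
all~$c$. A swap is \emph{effective} if it occurs at heights $0,1$ or at heights
$k,k+1$. An effective swap \emph{demotes} one candidate, whose penalty rises by one,
and \emph{promotes} the other, whose penalty falls by one. Other swaps change no
penalty. We write $[\Phi]$ for $1$ if $\Phi$ holds and for $0$ otherwise.

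A bribery is \emph{successful} if it makes $p$ win. We always realize it by shortest
swap sequences. These swap each pair that ends up reversed exactly once, and no other
pair, so the \emph{cost} of a bribery is the number of reversed pairs. Exchanging the
positions of a reversed pair in a bribed vote lowers the cost by at least one: the pair
itself is restored, and no third candidate forms more reversed pairs with these two
than before. If a candidate has overtaken $p$, this exchange also keeps $p$ a winner.
Hence \emph{in a cheapest successful bribery, $p$ never moves down.}

We will use the following problem.

\EP{Colored Matching}
{A bipartite multigraph with sides $A$ and $Y$ of size $n\ge1$, whose edge set $E$ is
colored with $1,\dots,q$, and nonnegative integers $n_1,\dots,n_q$ with sum $n$.}
{Is there a perfect matching with exactly $n_j$ edges of color $j$ for each $j$?}

The case $n_1=\dots=n_q=1$ is the $\np$-complete problem \textsc{3-Dimensional
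Matching}~\cite{GJ}. The case of two colors, red and blue, is \exm~\cite{PY}. The next
lemma lists the other published results that we need.

\begin{lemma}\label{lem:known}
\begin{enumerate}
\item \exm\ is in $\rp$ (Mulmuley et al.~\cite{MVV}).
\item A linear function can be minimized in polynomial time over the integer solutions
of a system of linear equations with bounded variables, provided that each variable
occurs in at most two equations, with coefficients $\pm1$ (Edmonds and
Johnson~\cite{EJ}; see \cite[Chapter~36]{Sch}).
\item \textsc{Bin Packing} with numbers in unary is $\mathrm{W}[1]$-hard when
parameterized by the number of bins (Jansen et al.~\cite{JKMS}).
\item If $\np\subseteq\bpp$, then $\np=\rp$ (Ko~\cite{Ko}).
\end{enumerate}
\end{lemma}

\section{The Limits of the Dichotomy under Unit Prices}

Theorem~\ref{thm:main} describes the complexity of $L_k$ in terms of the growth of~$k$.
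We prove its lower bounds in Section~\ref{sec:lower} and its upper bounds in
Section~\ref{sec:upper}. The failure of the dichotomy is derived in
Section~\ref{sec:inter}.

\begin{theorem}\label{thm:main}
Let $k$ be admissible.
\begin{enumerate}
\item If $k(m)=1$ for all $m$, then $L_k\in\pol$.
\item If $k$ is bounded and not constantly $1$, then $L_k$ is in $\rp$ and is equivalent
to \exm\ under polynomial-time Turing reductions.
\item If $k$ is unbounded, then $L_k\notin\pol$ unless $\mathrm{FPT}=\mathrm{W}[1]$.
\item If $k(m)\ge m^\varepsilon$ for some $\varepsilon>0$ and all large $m$, then $L_k$ is
$\np$-complete. In particular, \usb\ is $\np$-complete for $(2,1,\dots,1,0)$.
\item Instances of $L_k$ of length $N$ with $m$ candidates can be decided in randomized
time $N^{O(k(m))}$ with one-sided error.
\end{enumerate}
\end{theorem}

\subsection{Lower Bounds}\label{sec:lower}

As in the reductions for \textsc{Possible Winner}~\cite{BD,BR}, some votes encode the
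given instance and others adjust the scores. With unit prices, the adjusting votes can
be bribed as cheaply as the others. We protect them by leaving almost no candidate any
points to spare.

\begin{lemma}\label{lem:hard}
Given a \textsc{Colored Matching} instance, let $s=n+q+|E|$, and let $m\ge100s$ and
$\max(3,q+1)\le k\le m-2$. In time polynomial in $m$ one can construct an equivalent
\usb\ instance with $m$ candidates for the vector~\eqref{eq:rule} with $k$ ones.
\end{lemma}

\begin{proof}
The candidates are $p$, two dummies $d$ and $d'$, the vertices in $A\cup Y$, the color
candidates $Z=\{z_1,\dots,z_q\}$, and $m-3-2n-q$ \emph{guards}. Let $U=C-\{d,d'\}$.
The budget is $B=(k+1)n$.

For each edge of color $j$ joining $a\in A$ and $y\in Y$, there is an \emph{edge vote}
\[
\cdots>a>\underbrace{g>\cdots>z_j>p>y}_{\text{tail}},
\]
where $g$ is a guard and the unnamed positions are filled arbitrarily. Let $Q=m^3$.
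We add \emph{setup votes} so that the total penalties become
\begin{equation}\label{eq:pen}
\pi(p)=Q+n,\quad \pi(a)=Q-1,\quad \pi(y)=Q+1,\quad \pi(z_j)=Q-n_j,\quad \pi(g)=Q
\end{equation}
for all $a\in A$, $y\in Y$, $z_j\in Z$, and guards $g$, while $\pi(d),\pi(d')\ge Q$.
Note that then $\pi(U)=(m-2)Q$.

For $c\in U$, let $b(c)$ be the value required in~\eqref{eq:pen} minus the penalty of $c$
in the edge votes. Then $Q-2s\le b(c)\le Q+s$. Write
\[
\sum_{c\in U}b(c)=(k-1)M+\rho \quad\text{with } 0\le\rho<k-1,
\]
and put $b(d')=M-\rho$. The values $b(c)$ now sum to $kM$. Since $k-1\le m-3$, we have
$M\ge(Q-2s)\frac{m-2}{m-3}-1\ge Q+m$. Hence every $b(c)$ is at most $M$, and $b(d')\ge Q$.

Fill a $k\times M$ array row by row with $b(c)$ consecutive copies of each $c\neq d$
(McNaughton's wrap-around rule~\cite{McN}). Start with the guards, continue with
$A\cup Y\cup Z$, and finish with $p$ and then $d'$. Each column contains $k$ distinct
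candidates. The guards account for at least three quarters of $\sum_{c\in U}b(c)\ge2M$,
so they fill the first $M+\rho$ cells. Consequently, each of the first $\rho$ columns
contains $p$ and two guards, and each other column contains $d'$ and a guard.

Each column yields one setup vote, with $d$ last and the column's candidates at heights
$1,\dots,k$. This gives the required penalties. As $k\ge3$, we can order the setup votes
so that the following hold.
\begin{itemize}
\item[(i)] In every vote a guard has height $k$, and $p$ has height $1$ or is outside
the tail.
\item[(ii)] In every setup vote, $p$ or $d'$ has height $1$. If it is $p$, then $d'$ or a
guard has height~$2$.
\item[(iii)] If $k\le n$, then in no vote does a member of $Z$ have height $k+1$.
\end{itemize}
For (iii), note that $k\le n$ leaves more than $q$ candidates outside each tail.

Suppose that the required matching exists. In each of its $n$ edge votes, move $p$ up
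by $k$ positions and then swap $z_j$ with $y$. This costs $B$. Every member of $U$ ends
with penalty $Q$ and the dummies keep their penalties, so $p$ wins.

Conversely, suppose that a cheapest successful bribery costs at most $B$. Call a vote
\emph{active} if $p$ leaves its tail, and let $\gamma$ be the number of active votes.
By~(i), each active vote contains $k$ swaps that take $p$ from height $1$ to height
$k+1$, and $p$ ends with penalty $Q+n-\gamma$.

\emph{Step 1: $\gamma\ge n$.} Suppose that $\delta=n-\gamma\ge1$. Then $\pi(U)$ must rise,
and so $\pi(\{d,d'\})$ must fall, by at least $(m-2)\delta$. In one vote it falls by at
most $3$. The edge votes and the active votes thus contribute at most $3s$. In any other
vote, the first swap cannot lower $\pi(\{d,d'\})$, by (i) and (ii) and because $p$ never
moves down. A fall by $i\in\{1,2,3\}$ in such a vote therefore costs at least
$i+1\ge4i/3$. The total cost is at least
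\[
k(n-\delta)+\tfrac43\bigl((m-2)\delta-3s\bigr)\ \ge\ kn+\tfrac{m-2}{3}-4s\ >\ B,
\]
a contradiction.

\emph{Step 2: $\gamma\le n$.} If $k>n$, this follows from $k\gamma\le B$. So let $k\le n$.
We claim that each active vote contains at least $k$ swaps that do not raise $\pi(Z)$.
The first $k-1$ swaps of $p$ are not effective. If its $k$th swap demotes a member of
$Z$, then by (iii) an earlier swap brought that candidate to height $k+1$. This earlier
swap does not raise $\pi(Z)$ and is not among the $k-1$ swaps already counted, which
proves the claim. By~\eqref{eq:pen}, $\pi(Z)$ must rise by at least $n-q(\gamma-n)$.
Hence the cost is at least
\[
k\gamma+n-q(\gamma-n)=B+(k-q)(\gamma-n).
\]
Since $k>q$, we get $\gamma\le n$.

\emph{Step 3: the matching.} Now $\gamma=n$, so $p$ ends with penalty $Q$. Apart from the
$(k-1)n$ swaps that take $p$ from height $1$ to height $k$ in the active votes, there are
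at most $2n$ swaps. But $\pi(A\cup Z)$ must rise by $2n$. Hence there are exactly $2n$
such swaps, and each demotes a member of $A\cup Z$ and promotes a nonmember. Each
$a\in A$ is demoted once, each $z_j$ is demoted $n_j$ times, and nobody else is demoted.
By~\eqref{eq:pen}, no guard is promoted and each $y\in Y$ is promoted at most once.

At any time, height $k$ of a vote is held by the original guard, by $p$, or by a demoted
candidate. Of these, only $p$ may be promoted. So exactly $n$ effective swaps occur at
heights $k,k+1$, and the other $n$ occur at heights $0,1$.

Consider the first swap at heights $0,1$ in some vote. It cannot demote the original
holder of height $1$, who is $p$ or $d'$. Thus $p$ has already moved up, the vote is
active, and the swap demotes the original holder of height $2$. By (ii), the vote is an
edge vote. A second swap at heights $0,1$ in this vote would promote a member of $Z$,
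which is impossible.

Therefore all $n$ active votes are edge votes, and each of them demotes its $a$ and its
$z_j$ and promotes its $y$. Their edges cover each $a\in A$ once and each $y\in Y$ at most
once, and exactly $n_j$ of them have color $j$.
\end{proof}

Lemma~\ref{lem:hard} does not cover $k=2$, for which a simpler construction works.

\begin{lemma}\label{lem:two}
If $k$ is admissible and $k(m)=2$ for all large $m$, then \exm\ reduces to $L_k$ in
polynomial time.
\end{lemma}

\begin{proof}
Suppose that $n_1$ red edges are required, and let $t=n+n_1$. Direct all edges from $Y$
to $A$ and subdivide each red edge by a new vertex, obtaining a digraph $(X,F)$. Let
$\sigma$ be $1$ on $A$, $-1$ on $Y$, and $0$ on the new vertices. The required matchings
correspond to the sets of exactly $t$ arcs in which indegree minus outdegree equals
$\sigma(x)$ at each $x\in X$.

The candidates are $p$, $z$, the members of $X$, $3t+1$ guards, and at least four fillers,
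enough to ensure $k(m)=2$. The budget is $3t$. For each arc $(y,a)\in F$ there is an
\emph{arc vote} ending in $a>z>p>y$. We can give one more penalty point to a nonfiller
$c$ by adding a vote whose tail consists of $c$ and two fillers, with $c$ at height $1$ if
$c=p$ and at height $2$ otherwise. With $Q=2|F|+t$, add such votes until
\[
\pi(p)=Q+t,\qquad \pi(z)=Q-t,\qquad \pi(x)=Q-\sigma(x)\ \text{ for } x\in X,
\]
and every guard has penalty $Q$. Then add votes with only fillers in the tail until each
filler has penalty at least $Q$. Whenever $z$ is not in the tail, rank it first. From
there it cannot reach the tail within the budget.

Given a suitable set of $t$ arcs, change the ends of their votes to $p>a>y>z$. This costs
$3t$ and makes $p$ win.

Conversely, take a cheapest successful bribery of cost at most $3t$, in which $p$ leaves
$\gamma$ tails. Some guard is never demoted, so $\gamma\ge t$. Candidate $z$ must become
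last in at least $2t-\gamma$ votes. Each of these needs a swap at heights $0,1$, which does
not involve $p$. The cost is thus at least $2\gamma+(2t-\gamma)$. Hence $\gamma=t$, and there
are no swaps besides those counted. So $z$ reaches height $1$ only by being passed by
$p$, which can happen only in arc votes. Thus exactly $t$ arc votes are changed, each as
above. As $\pi(X)=Q|X|$ is unchanged and $p$ wins with penalty $Q$, every $x\in X$ ends
with penalty exactly $Q$. The $t$ arcs therefore have the required degrees.
\end{proof}

\subsection{Upper Bounds}\label{sec:upper}

Fix an election with $m\ge3$ candidates. For $v\in V$, let $y_v$ be the lowest candidate
in $v$ other than $p$. A \emph{shift bribery} is one that only moves $p$ upwards. We first
deal with briberies that leave $p$ last in some vote.

\begin{lemma}\label{lem:shift}
\begin{enumerate}
\item Take a cheapest successful bribery that, subject to this, minimizes the final
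penalty of $p$. If it leaves $p$ last in some vote $u$, then it is a shift bribery.
\item The least cost of a successful shift bribery is computable in polynomial time.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) We know that $p$ never moves down. Suppose that the order of the other candidates
has changed in a bribed vote $w$. Then $w$ contains a reversed pair $x'>x$ of candidates
other than $p$ with nobody between them, except possibly~$p$. Exchanging them saves at
least one swap and lowers no penalty except that of $x$.

If the penalty of $x$ falls by at most one, also move $p$ up by one position in $u$.
Otherwise $k=1$ and $w$ ends in $x'>p>x$. In this case, replace that ending by $p>x>x'$
instead, which restores one reversed pair and creates at most one. In both cases the cost
does not rise, $\pi(p)$ falls by one, and no penalty falls by more than one. This
contradicts the choice of the bribery.

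(2) It suffices to consider shifts that end at height $1$ or $k+1$. For each vote $v$ with
$p$ last, a variable $s_v\in\{0,1\}$ of cost $1$ says that $p$ passes $y_v$. For each vote
$v$ with $p$ in the tail, a variable $t_v\in\{0,1\}$ of cost $k+1-\max(h_v(p),1)$ says that
$p$ goes on to pass the candidate $a_v$ of height $k+1$. If $p$ is last in $v$, we require
$s_v-t_v-r_v=0$ with a slack variable $r_v\in\{0,1\}$.

Try every value $\gamma\le2|V|$ for the number of points that $p$ gains. With $\pi$ denoting
the initial penalties, success is expressed by the equations
\[
\pi(c)+\sum_{v:\,y_v=c}s_v+\sum_{v:\,a_v=c}t_v-e_c=\pi(p)-\gamma\qquad(c\ne p),
\]
where $0\le e_c\le2|V|$ and the sums range over the variables that exist. Given these
equations, the requirement $\sum s_v+\sum t_v=\gamma$ is equivalent to
\[
\sum_{c\ne p}e_c=\gamma+\pi(C-\{p\})-(m-1)(\pi(p)-\gamma),
\]
and we impose it in this form. Each variable then occurs in at most two equations, so
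Lemma~\ref{lem:known}(2) applies.
\end{proof}

We turn to briberies in which $p$ ends up last nowhere. The least cost of turning $v$
into a vote with tail $T$ and last candidate $z\in T$ is
\begin{equation}\label{eq:cost}
D_v(T,z)=\sum_{c\in T}h_v(c)-\binom{k+1}{2}+\bigl|\{c\in T: h_v(c)<h_v(z)\}\bigr|.
\end{equation}
Indeed, the first two terms count the pairs in which a member of $T$ is above a nonmember,
and the third counts the members of $T$ below $z$. All these pairs must be reversed, and no
others need be.

We now drop the requirement $z\in T$. A \emph{plan} assigns to each vote $v$ a set $T_v$ of
$k+1$ candidates and any candidate $z_v\ne p$. Its penalties are
$\pi(c)=\sum_v([c\in T_v]+[c=z_v])$, and its cost is $\sum_vD_v(T_v,z_v)$, with $D_v$ given
by~\eqref{eq:cost}. It is successful if $\pi(c)\ge\pi(p)$ for all $c$. Successful plans
exist, since $p$ can be left out of every $T_v$. A candidate $c$ is a \emph{target} of the
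plan if $c=z_v\ne y_v$ for some~$v$.

The next lemma is the core of the algorithm. It rests on the fact that a point for $p$
costs at most $k$ swaps and counts against all rivals at once.

\begin{lemma}\label{lem:plan}
Take a cheapest successful plan that, subject to this, minimizes $\pi(p)$.
\begin{enumerate}
\item For each $v$, the set $T_v$ contains every $c\ne p$ with $h_v(c)\le h_v(z_v)$. In
particular, $z_v\in T_v$.
\item The plan has at most $k-1$ targets.
\end{enumerate}
\end{lemma}

\begin{proof}
Call $v$ \emph{regular} if it satisfies the condition in (1). Suppose that $p\in T_v$ and
that $v$ is regular or $z_v=y_v$. A \emph{lift} in $v$ replaces $p$ in $T_v$ by the lowest
candidate $x\notin T_v$. It lowers $\pi(p)$ by one and lowers no other penalty. Since
$h_v(x)\ge h_v(z_v)$, it changes the cost by
\begin{equation}\label{eq:lift}
h_v(x)-h_v(p)-[h_v(p)<h_v(z_v)]\ \le\ h_v(x)-1\ \le\ k.
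\end{equation}

(1) Suppose that some vote $v$ is not regular. If possible, choose such a $v$ with
$p\in T_v$. We omit the subscript $v$. Let $x$ be the lowest candidate outside
$T\cup\{p\}$, so that $h(x)\le h(z)$. Let $t$ be the highest member of $T$, and let $j$ be the
number of members of $T$ below $z$. Note that only $p$ can be below $y$.

\emph{Case 1: $h(z)<h(t)$.} Replace $(T,z)$ by $((T-\{t\})\cup\{x\},\,y)$. The $k+1-j$ members
of $T$ of height at least $h(z)$ all lie above $x$, so $h(t)-h(x)\ge k+1-j$. The cost thus
falls by at least $(k+1-j)+(j-1)=k$. Only the penalties of the distinct candidates $t$ and
$z$ can fall, each by one. If $t=p$, the new plan is successful and cheaper, a
contradiction. So we may assume $t\ne p$.

\emph{Case 2: $h(z)\ge h(t)$.} Replace $(T,z)$ by $(T,y)$. Only the penalty of $z$ can fall,
by one. Here $j\ge k$, so the cost falls by at least $k$, except when $z=t$, $p\in T$, and
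$h(p)=0$. In this exceptional case the cost falls by $k-1$. But then $x$ is the lowest
nonmember of $T$ and lies below $t$. Hence $h(x)\le k$, and by~\eqref{eq:lift} a subsequent
lift in $v$ costs at most $k-1$.

In both cases $\pi(p)$ is unchanged and no penalty has fallen by more than one. If
$\pi(p)=0$, the new plan is successful and cheaper, a contradiction. Otherwise we perform
a lift. We do so in $v$ if $p\in T$. If $p\notin T$, we use any vote $u$ with $p\in T_u$, which
is regular by the choice of $v$. The resulting plan is successful, costs no more than the
original one, and has smaller $\pi(p)$. This is again a contradiction.

(2) Suppose that there are $k$ targets. For each, choose a vote $v$ that makes it a target,
and reset $z_v$ to $y_v$. By (1) we have $y_v\in T_v$, so each reset saves at least one. All
votes stay regular, and no penalty falls by more than one. If $\pi(p)=0$, we have a cheaper
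successful plan. Otherwise one lift gives a contradiction as before.
\end{proof}

\begin{lemma}\label{lem:alg}
From an instance of $L_k$ of length $N$ with $m$ candidates one can compute, in time
$N^{O(k(m))}$, a list of \exm\ instances that contains a yes-instance if and only if the
given instance is a yes-instance. If $k(m)=1$, the given instance can be decided in
polynomial time.
\end{lemma}

\begin{proof}
The plan in Lemma~\ref{lem:plan} has $z_v\in T_v$ for all $v$, so it is realized by a bribery
of the same cost. Conversely, a successful bribery that leaves $p$ last nowhere gives a
successful plan of no greater cost. By Lemma~\ref{lem:shift}(1), the optimal cost is
therefore the smaller of the optimal costs of shift briberies and of plans. By
Lemma~\ref{lem:shift}(2), it remains to decide whether some successful plan costs at most
$B$. Let
\[
D'_v(T,z)=\sum_{c\in T}h_v(c)-\binom{k+1}{2}+h_v(z)-[\,p\notin T\text{ and }h_v(p)<h_v(z)\,].
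\]
Then $D'_v\ge D_v$, with equality for regular votes. By Lemma~\ref{lem:plan}, we may thus
measure cost by $D'_v$ and consider only plans with at most $k-1$ targets.

Try every set $R\subseteq C-\{p\}$ of at most $k-1$ possible targets, every value
$Q\le|V|$ of $\pi(p)$, and, for each $r\in R$, every number $\lambda_r\le|V|$ of votes with
$z_v=r\ne y_v$. Put $\lambda_c=0$ for $c\notin R$. There are $N^{O(k)}$ choices.

For each choice we build a flow network. Its treatment of the sets $T_v$ follows the flow
approach of Dorn and Schlotter~\cite{DS}. The nodes are the candidates $c\ne p$, three nodes
$v^1,v^2,v^3$ for each vote $v$, a hub $H$, and a sink. The supply (outflow minus inflow) is
$|\{v:y_v=c\}|$ at $c$, zero at $v^1$ and $v^2$, $k$ at $v^3$, and
$|V|-Q-\sum_r\lambda_r$ at $H$. The sink's supply makes the total zero. Each $c\ne p$ has an
arc of cost zero to the sink, which must carry between $\max(0,Q-\lambda_c)$ and $2|V|$
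units. For each vote $v$, each $c\ne p$, and each $r\in R-\{y_v\}$, there are the following
arcs of capacity one.
\[
\begin{array}{llll}
\toprule
\text{arc}&\text{cost}&\text{color}&\text{meaning}\\
\midrule
v^3\to c & h_v(c) & & c\in T_v\\
v^2\to v^3 & -\max(h_v(p),1) & & p\notin T_v\\
H\to v^2 & 0 & & \\
y_v\to v^1 & -h_v(y_v) & & z_v\ne y_v\\
v^1\to H & h_v(r) & r & z_v=r\\
v^1\to v^2 & h_v(r)-[\,0<h_v(p)<h_v(r)\,] & r & z_v=r\\
\bottomrule
\end{array}
\]
Call an integral flow \emph{valid} if it uses exactly $\lambda_r$ arcs of each color $r$.

By the last column, a valid flow defines a plan. The net outflow of $H$ is the number of
votes with $p\notin T_v$ minus $\sum_r\lambda_r$, so $\pi(p)=Q$. The flow from $c$ to the sink
is $\pi(c)-\lambda_c$, so the plan is successful. Let
$K=\sum_v\bigl(h_v(p)+h_v(y_v)-\binom{k+1}{2}\bigr)$. The cost of the flow plus $K$ agrees with
$\sum_vD'_v(T_v,z_v)$ term by term, with one exception: when $h_v(p)>0$, the bracket in $D'_v$
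is subtracted only if an arc $v^1\to v^2$ is used. So it is at least $\sum_vD'_v(T_v,z_v)$.

Conversely, a successful plan with the chosen parameters yields a valid flow for which
equality holds, by using $v^1\to v^2$ whenever both $z_v\ne y_v$ and $p\notin T_v$. We thus have
to decide whether there is a valid flow of cost at most $B-K$. If $k=1$, there are no
colors, and this is an ordinary minimum-cost flow problem.

For general $k$ we apply standard transformations. Remove the lower bounds by adjusting
supplies and capacities, and split all arcs into parallel arcs of capacity one. Form a
bipartite graph with one vertex for each arc on one side, and
$\mathrm{indegree}(u)+\mathrm{supply}(u)$ copies of each node $u$ on the other. (If this number
is negative, there is no flow.) Join an arc $u\to u'$ to the copies of $u$ by edges with the
arc's cost and color, and to the copies of $u'$ by uncolored edges of cost zero. Perfect
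matchings then describe exactly the integral flows, an arc being used if it is matched to a
copy of its start node.

Add $m$ to every edge cost. This makes costs nonnegative and shifts the cost of all perfect
matchings equally. Let $\Lambda$ be one more than the sum of all edge costs. Give each edge
its cost as weight, plus $\Lambda(|V|+1)^{i-1}$ if it has the $i$th color. No color can be
used more than $|V|$ times, so the weight of a perfect matching determines its cost and all
its color counts. It therefore suffices to ask, for polynomially many values, whether some
perfect matching has exactly that weight.

Finally, replace each edge of weight $w$ by a path with $2w+1$ edges, of which $w$
odd-numbered ones are red and all others are blue. A perfect matching uses either all
odd-numbered or all even-numbered edges of such a path, so weight turns into the number of
red edges. The graph stays bipartite and has size $N^{O(k)}$.
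\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Parts 1 and 5 and the upper bounds in part 2 follow from Lemma~\ref{lem:alg} and
Lemma~\ref{lem:known}(1). For the lower bound in part 2, note that $k$ is eventually
constant. Use Lemma~\ref{lem:two} if this constant is $2$, and Lemma~\ref{lem:hard} with $q=2$
otherwise. For part 4, apply Lemma~\ref{lem:hard} to \textsc{3-Dimensional Matching}. A
polynomially large $m$ satisfies $m\ge100s$ and $k(m)\ge\max(3,q+1)$.

For part 3, take a unary \textsc{Bin Packing} instance with $b$ bins of capacity $W$. We may
assume that the item sizes sum to at most $bW$ and, after adding items of size one, to
exactly $bW$. For each item of size $w$, create two vertices joined by $b$ internally disjoint
paths with $2w-1$ edges each. On the $j$th path, the odd-numbered edges get color $j$ and the
even-numbered edges get color $b+1$. This component is bipartite. Each of its perfect
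matchings consists of the $w$ odd-numbered edges of one path and the even-numbered edges of
all other paths. Hence packings correspond to perfect matchings with
$n_1=\dots=n_b=W$ and $n_{b+1}=n-bW$.

Apply Lemma~\ref{lem:hard} with the least $m\ge100s$ for which $k(m)\ge b+2$. Since $k$ is
computable, nondecreasing, and unbounded, $m\le\max(100s,f(b))$ for a computable function
$f$. If $L_k\in\pol$, unary \textsc{Bin Packing} is therefore fixed-parameter tractable in $b$,
and $\mathrm{FPT}=\mathrm{W}[1]$ by Lemma~\ref{lem:known}(3).
\end{proof}

\subsection{Rules of Intermediate Complexity}\label{sec:inter}

Parts 3 and 5 of Theorem~\ref{thm:main} give an explicit example.

\begin{corollary}\label{cor:log}
For the pure scoring rule $(2,\dots,2,1,\dots,1,0)$ with $\lfloor\log_2m\rfloor$ ones, \usb\ is
not in $\pol$ unless $\mathrm{FPT}=\mathrm{W}[1]$. It is not $\np$-hard unless every problem in
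$\np$ has a randomized quasipolynomial-time algorithm.
\end{corollary}

To obtain examples under the sole assumption $\np\ne\rp$, we apply Ladner's delayed
diagonalization~\cite{Lad} to the growth of $k$. Chen et al.~\cite{CTW} used this technique
in a similar way to rule out a dichotomy for induced subgraph isomorphism.

\begin{theorem}\label{thm:ladner}
If $\np\ne\rp$, there are admissible functions $k_1,k_2,\dots$ such that no $L_{k_i}$ is in
$\pol$ or $\np$-hard, and no two of these problems are equivalent under polynomial-time
Turing reductions.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:known}(4), $\mathrm{SAT}\notin\bpp$. We show that for every finite nonempty
family $\mathcal F\subseteq\np-\bpp$ there is an admissible $k$ such that $L_k\notin\bpp$ and no
member of $\mathcal F$ Turing-reduces to $L_k$ in polynomial time. The theorem follows by
starting with $\mathcal F=\{\mathrm{SAT}\}$ and repeatedly adding the problem just constructed.

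Enumerate all polynomially clocked probabilistic machines $M_1,M_2,\dots$, and all pairs
$(O_1,F_1),(O_2,F_2),\dots$ of a polynomially clocked deterministic oracle machine and a member
of $\mathcal F$. A \emph{witness for stage $2i-1$} is a string whose membership in $L_k$ is
decided correctly by $M_i$ with probability less than $2/3$. A \emph{witness for stage $2i$}
is a string whose membership in $F_i$ is decided incorrectly by $O_i$ with oracle $L_k$. Given
access to $k$, both properties can be tested by exhaustive search.

Begin at stage $1$ with $k(3)=1$. Suppose that $k(3),\dots,k(m)$ are defined. Run the first $m$
steps of a fixed procedure that tests all strings in turn for being a witness for the current
stage, where looking up a value of $k$ counts as one step. Within $m$ steps the procedure
writes down only elections with at most $m$ candidates, so it needs only values of $k$ that
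are already defined. If it finds a witness, advance to the next stage. Then set
\[
k(m+1)=\begin{cases}k(m)+1&\text{if the current stage is odd,}\\
k(m)&\text{if the current stage is even.}\end{cases}
\]
This takes time polynomial in $m$, so $k$ is admissible.

If some stage is never left, it has no witness. For stage $2i-1$ this means that
$L_k\in\bpp$. But then also $k(m)\ge m-O(1)$, so $L_k$ is $\np$-complete by
Theorem~\ref{thm:main}(4), contradicting $\mathrm{SAT}\notin\bpp$. For stage $2i$ it means that
$F_i$ reduces to $L_k$. But then $k$ is bounded, so $L_k\in\rp$ by Theorem~\ref{thm:main}(5),
contradicting $F_i\notin\bpp$. Hence every stage has a witness, as required.
\end{proof}

\section{Conclusions and Future Research}

We have shown that the $\np$-hardness of \textsc{Swap Bribery} for $(2,1,\dots,1,0)$, which
Baumeister and Rothe~\cite{BR} derived from \textsc{Possible Winner}, holds even with unit
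prices. The dichotomy to which it belongs does not extend to unit prices unless $\np=\rp$.
Under that assumption, merely varying how fast the block of ones grows in
$(2,\dots,2,1,\dots,1,0)$ produces infinitely many degrees of complexity.

Our algorithm uses randomness only to solve \exm. A recent preprint of Du~\cite{Du} claims a
deterministic polynomial-time algorithm for that problem; none of our proofs relies on it.
Given such an algorithm, Lemma~\ref{lem:alg} puts $L_k$ in $\pol$ for every bounded admissible
$k$. The proof of Theorem~\ref{thm:ladner}, with deterministic machines and $\pol$ in place of
$\bpp$, then needs only the assumption $\pol\ne\np$.

We have not classified the pure scoring rules outside the family~\eqref{eq:rule}. A natural
next step is to determine which rules with a bounded number of distinct scores are tractable
under unit prices, and whether intermediate complexity can occur when this number is at least
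four. Our results have no direct consequence for unweighted coalitional manipulation, which is
in $\pol$ for all the rules studied here~\cite{HS}.

{\small
\begin{thebibliography}{99}

\bibitem{BHR} D.~Baumeister, T.~Hogrebe, and L.~Rey. Generalized distance bribery. In
\emph{Proc.\ AAAI}, 2019.

\bibitem{BR} D.~Baumeister and J.~Rothe. Taking the final step to a full dichotomy of the
possible winner problem in pure scoring rules. \emph{Information Processing Letters} 112,
2012. arXiv:1108.4436.

\bibitem{BD} N.~Betzler and B.~Dorn. Towards a dichotomy for the Possible Winner problem in
elections based on scoring rules. \emph{Journal of Computer and System Sciences} 76, 2010.

\bibitem{BBFN} N.~Boehmer, R.~Bredereck, P.~Faliszewski, and R.~Niedermeier. Winner robustness
via swap- and shift-bribery: Parameterized counting complexity and experiments. In
\emph{Proc.\ IJCAI}, 2021.

\bibitem{CTW} Y.~Chen, M.~Thurley, and M.~Weyer. Understanding the complexity of induced
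subgraph isomorphisms. In \emph{Proc.\ ICALP}, 2008.

\bibitem{DS} B.~Dorn and I.~Schlotter. Multivariate complexity analysis of swap bribery.
\emph{Algorithmica} 64, 2012.

\bibitem{Du} Y.~Du. Bipartite exact matching in P. Preprint, arXiv:2604.01571, 2026.

\bibitem{EJ} J.~Edmonds and E.~Johnson. Matching: A well-solved class of integer linear
programs. In \emph{Combinatorial Structures and Their Applications}. Gordon and Breach, 1970.

\bibitem{EFS} E.~Elkind, P.~Faliszewski, and A.~Slinko. Swap bribery. In \emph{Proc.\ SAGT},
2009.

\bibitem{FR} P.~Faliszewski and J.~Rothe. Control and bribery in voting. In \emph{Handbook of
Computational Social Choice}. Cambridge University Press, 2016.

\bibitem{FH} Z.~Fitzsimmons and E.~Hemaspaandra. Insight into voting problem complexity using
randomized classes. In \emph{Proc.\ IJCAI}, 2022.

\bibitem{GJ} M.~Garey and D.~Johnson. \emph{Computers and Intractability}. Freeman, 1979.

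\bibitem{HHS} E.~Hemaspaandra, L.~Hemaspaandra, and H.~Schnoor. A control dichotomy for pure
scoring rules. In \emph{Proc.\ AAAI}, 2014.

\bibitem{HS} E.~Hemaspaandra and H.~Schnoor. Complexity dichotomies for unweighted scoring
rules. arXiv:1604.05264, 2016.

\bibitem{JKMS} K.~Jansen, S.~Kratsch, D.~Marx, and I.~Schlotter. Bin packing with fixed number
of bins revisited. \emph{Journal of Computer and System Sciences} 79, 2013.

\bibitem{Ko} K.~Ko. Some observations on the probabilistic algorithms and NP-hard problems.
\emph{Information Processing Letters} 14, 1982.

\bibitem{KL} K.~Konczak and J.~Lang. Voting procedures with incomplete preferences. In
\emph{Proc.\ IJCAI Multidisciplinary Workshop on Advances in Preference Handling}, 2005.

\bibitem{Lad} R.~Ladner. On the structure of polynomial time reducibility. \emph{Journal of
the ACM} 22, 1975.

\bibitem{McN} R.~McNaughton. Scheduling with deadlines and loss functions. \emph{Management
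Science} 6, 1959.

\bibitem{MVV} K.~Mulmuley, U.~Vazirani, and V.~Vazirani. Matching is as easy as matrix
inversion. \emph{Combinatorica} 7, 1987.

\bibitem{PY} C.~Papadimitriou and M.~Yannakakis. The complexity of restricted spanning tree
problems. \emph{Journal of the ACM} 29, 1982.

\bibitem{Sch} A.~Schrijver. \emph{Combinatorial Optimization: Polyhedra and Efficiency}.
Springer, 2003.

\end{thebibliography}
}

\end{document}
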